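\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb, cite, geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\Diag}{Diag}

\title{Not everything is cheap:\\
the size of spectrahedra with prescribed facial dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Every nonempty finite set $I$ of nonnegative integers is known to be the facial dimension signature (the set of dimensions of nonempty faces) of a spectrahedron. We study how large the defining matrices must be. We prove that every spectrahedron defined by $m$-by-$m$ matrices has a chain of faces, from a minimal face to the whole set, along which the jumps in dimension strictly increase and never exceed $m$. The resulting combinatorial lower bound is attained up to a factor of $25$ whenever $I$ satisfies a separation condition. This condition holds for all large dilates of any signature, and for almost all signatures with at most $n^{\varepsilon}$ elements in dimension $n$, where $\varepsilon>0$ is an absolute constant. With no separation condition, every signature with minimum $0$ and maximum $n\geq 3$ is realised by a compact spectrahedron of size $n+1$, and by a compact spectrahedral shadow of size $2\sqrt n+O(n^{1/3})$. In the worst case the first bound is optimal, and so is the leading term of the second.
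\end{abstract}

\vspace{0.5cm}

{\bf MSC:} 90C22, 52A20, 90C25

\section{Introduction}

The optimal set of a semidefinite programming problem is a face of its feasible region, while the cost of solving the problem is governed by the size of its matrices. In this paper we ask how the size constrains the dimensions of the faces. A \emph{pencil of size $m$} is an affine map $A$ into the space $\Sym^m$ of real symmetric $m$-by-$m$ matrices. The set
\[
S=\{x \,:\, A(x)\succeq 0\}
\]
is a \emph{spectrahedron of size $m$}, and any linear image of $S$ is a \emph{spectrahedral shadow of size $m$}. We always regard a spectrahedron as a subset of its affine hull, so affine spaces have size zero. The \emph{facial dimension signature}, or simply the \emph{signature}, of a convex set is the set of dimensions of its nonempty faces.

Roshchina, Sang and Yost \cite{RSY} showed that there are no restrictions on the signature of a compact convex set, other than that it contains zero. Roshchina and Tun\c{c}el \cite{RT} then realised every signature by a spectrahedron. In dimension $n$ their construction has size of order $n^2$ in the worst case. In \cite[Section~4.2]{RT} they asked for the smallest size $\sigma(I)$ of a spectrahedron with a given signature $I$, and posed the same question for spectrahedral shadows. Their questions about polars were recently answered by Ma and Sun \cite{MaSun}.

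Several links between size and facial structure are known. The bounds of Barvinok and Pataki \cite{Barvinok,Pataki} relate the dimension of a face to the rank of its matrices, and Saunderson \cite{Saunderson} used the lengths of chains of faces to obstruct lifts. Even for the Euclidean ball, whose signature is $\{0,n\}$, the smallest size was found only recently. Kummer \cite{Kummer} proved the lower bound $n/2$, and Li and Shu \cite{LiShu} proved that the answer is $n$ for $n\geq2$, by showing that the size of a convex body exceeds the dimension of the set of extreme points of its polar.

Our first result is a structural property of all spectrahedra.

\begin{theorem}[Gaps must grow]\label{thm:gaps}
Let $S$ be a nonempty spectrahedron of size $m$ that is not an affine space. Then $S$ has a face of some codimension $c\in\{1,\dots,m\}$ that is a spectrahedron of size at most $c-1$. Consequently, there are faces $F_0\subset F_1\subset\dots\subset F_k=S$, with $F_0$ an affine space, whose dimensions $d_0,\dots,d_k$ satisfy
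\begin{equation}\label{eq:chain}
0<d_1-d_0<d_2-d_1<\dots<d_k-d_{k-1}\leq m.
\end{equation}
\end{theorem}

For the positive semidefinite cone, the gaps in \eqref{eq:chain} are $1,2,\dots,m$. The theorem says that their strict growth survives in every affine section of this cone, however degenerate.

Let $\kappa(I)$ be the least $m\geq 0$ for which $I$ contains a sequence $\min I=d_0<\dots<d_k=\max I$ that satisfies \eqref{eq:chain}. Theorem~\ref{thm:gaps} gives
\[
\sigma(I)\geq\kappa(I)\qquad\text{for every signature } I.
\]
The bound depends on the order of the gaps: $\kappa(\{0,4,10\})=6$, whereas $\kappa(\{0,6,10\})=10$. It can also be far larger than every gap. For $n=g^2$ and $I=\{0,g,2g,\dots,n\}$ it is of order $n^{3/4}$, while the gaps, and the bound obtained from $n\leq\dim\Sym^m$, are of order $n^{1/2}$.

Our second result is a converse. Call $I$ \emph{$M$-separated} if, for all $d,d',d''\in I$, the number $d-2d'+d''$ is either zero or at least $M$ in absolute value. Taking $d''=d'$ shows that distinct elements of such a set differ by at least $M$.

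\begin{theorem}\label{thm:converse}
There is an absolute constant $C$ such that every $|I|^C$-separated signature $I$ satisfies
\[
\kappa(I)\leq\sigma(I)\leq 25\,\kappa(I).
\]
\end{theorem}

The dilate $tI$ of an arbitrary signature satisfies the hypothesis for every integer $t\geq|I|^C$. A union bound over triples shows that, among the $N$-element signatures with minimum $0$ and maximum $n$, the proportion violating the hypothesis is $O(N^{C+3}/n)$. Hence Theorem~\ref{thm:converse} determines $\sigma(I)$, up to an absolute constant factor, for almost all such signatures with $N\leq n^{1/(C+4)}$.

Our last two results need no separation. They show that no signature is much harder to realise than that of the ball.

\begin{theorem}\label{thm:worst}
Every signature with minimum $0$ and maximum $n\geq1$ is realised by a compact spectrahedron of size $n+1$. For $n\geq3$ this cannot be improved, since $\sigma(\{0,n-1,n\})=n+1$.
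\end{theorem}

\begin{theorem}\label{thm:shadow}
Every signature $I$ with minimum $0$ and maximum $n\geq 1$ is realised by a compact spectrahedral shadow of size $2\sqrt n+O(n^{1/3})$, with an absolute implied constant. Every such realisation has size at least $\sqrt{2n}-1$, and at least $2\sqrt{n-1}$ if $I=\{0,n\}$.
\end{theorem}

The new part of Theorem~\ref{thm:shadow} is the upper bound. The first lower bound is a dimension count, and the second is due to Li and Shu.

We prove Theorem~\ref{thm:gaps} in Section~\ref{sec:lower}. Section~\ref{sec:general} contains an explicit construction that yields Theorem~\ref{thm:worst}. We prove Theorem~\ref{thm:converse} in Section~\ref{sec:efficient} and Theorem~\ref{thm:shadow} in Section~\ref{sec:shadows}, and list the remaining questions in Section~\ref{sec:conclusions}.

\section{Lower bounds}\label{sec:lower}

\subsection{Essential facts about faces}

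For a point $x$ of a convex set $S$, let $D(x,S)$ be the linear space of all $h$ such that $x\pm\epsilon h\in S$ for some $\epsilon>0$. The minimal face of $S$ containing $x$ is $S\cap(x+D(x,S))$, and its affine hull is $x+D(x,S)$. We call it the \emph{face of $x$}. Every nonempty face arises in this way, and $D(x,S)$ depends only on the part of $S$ near $x$.

\begin{lemma}[Ramana and Goldman \cite{RG}]\label{lem:RG}
Let $S=\{x:A(x)\succeq0\}$, and let $\dot A$ be the linear part of the pencil $A$. For $x\in S$,
\[
D(x,S)=\{h\,:\,\dot A(h)v=0\text{ for all }v\in\ker A(x)\}.
\]
\end{lemma}

In particular, the kernel at a relative interior point of a face $F$ is annihilated throughout $\aff F$. After removing this common kernel, we may assume that a pencil describing $F$ is positive definite on $\relint F$.

Taking the direct sum with $\R^\ell$ shifts the signature by $\ell$ and does not increase the size. For upper bounds it therefore suffices to consider $\min I=0$, and we often work with the set of codimensions $E=\{\max I-d:d\in I\}$.

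\subsection{Splitting a pencil along a generic face}

We show that a pencil becomes block diagonal on the face of a generic boundary point, with block sizes determined by the codimension of that face. The differentiation in the proof is of the kind used classically to study fibres of Gauss maps \cite{GH}.

\begin{lemma}\label{lem:split}
Let $R$ be a pencil of size $m$ that is positive definite somewhere, and let $\Omega$ be an open set meeting the boundary of $\{x:R(x)\succeq0\}$. Then $\Omega$ contains a boundary point whose face $F$ has codimension $c\in\{1,\dots,m\}$, and for which there is an invertible matrix $P$ with
\[
P^\top R(x)P=0\oplus H'(x)\oplus R'(x)\qquad\text{for all }x\in\aff F,
\]
where the three blocks have sizes $1$, $c-1$ and $m-c$.
\end{lemma}

\begin{proof}
Identify the domain with $\{1\}\times\R^n$, extend $R$ linearly to $L=\R^{n+1}$, and replace $\Omega$ by the open cone it generates. By Lemma~\ref{lem:RG} this preserves the codimensions of the faces of points of $\Omega$, so it suffices to treat the linear pencil. After a congruence, $R(\bar x)=\Id$ for some $\bar x$. Let $\lambda(x)$ be the smallest eigenvalue of $R(x)$. The boundary is $\{\lambda=0\}$.

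Choose a boundary point $x_1\in\Omega$ at which the multiplicity $s$ of $\lambda$ is least. For $x$ near $x_1$, the point $x-\lambda(x)\bar x$ is a boundary point in $\Omega$. Hence $\lambda(x)$ has multiplicity at least $s$, and by continuity exactly $s$. It follows that $\lambda$ and the projection onto its eigenspace are smooth on a neighbourhood of $x_1$, which we may take to be invariant under translation along $\bar x$. Projecting a fixed nonzero vector of $\ker R(x_1)$ gives a smooth nonzero eigenvector $v(x)$ with $v(x+t\bar x)=v(x)$.

Choose $x_0$ in this neighbourhood to maximise the rank of the linear map $y\mapsto R(y)v(x_0)$, and call this rank $c$. Translating along $\bar x$, we may assume that $\lambda(x_0)=0$ and $x_0\in\Omega$. The rank is constant near $x_0$. Put
\[
v=v(x_0),\qquad L_v=\{u\in L:R(u)v=0\},\qquad U=\{R(y)v:y\in L\}\cap v^\perp .
\]
Then $L_v$ has codimension $c$. Since $R(\bar x)v=v$, we have $1\leq c\leq m$ and $\dim U=c-1$.

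The face of $x_0$ spans $L_v$. Indeed, its span lies in $L_v$ by Lemma~\ref{lem:RG}. Conversely, let $u\in L_v$ and let $|t|$ be small. Then $R(x_0+tu)$ is singular, and its eigenvalues other than $\lambda(x_0+tu)$ are positive, so $\lambda(x_0+tu)=0$.

Let $v'$ be the derivative of $v(\cdot)$ at $x_0$, and let $T=v'(L)$. We claim that
\begin{equation}\label{eq:claim}
R(u)T\subseteq U\quad\text{for all }u\in L_v,\qquad\text{and}\qquad R(x_0)T=U.
\end{equation}
Because the rank is constant, any $u\in L_v$ extends to a smooth map $u(x)$ with $u(x_0)=u$ and $R(u(x))v(x)=0$. Differentiating in a direction $y$ gives $R(u)v'(y)=-R(u'(y))v$. This vector is orthogonal to $v$, since $R(u)v=0$, and so it lies in $U$. Next, differentiating $R(x)v(x)=\lambda(x)v(x)$ gives
\[
R(y)v+R(x_0)v'(y)=\lambda'(y)v.
\]
If $R(y)v\in U$, the inner product with $v$ shows that $\lambda'(y)=0$, whence $R(y)v\in R(x_0)T$. As $x_0\in L_v$, this proves \eqref{eq:claim}.

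Choose a subspace $W\subseteq T$ that $R(x_0)$ maps isomorphically onto $U$. Since $R(x_0)\succeq0$, every nonzero $w\in W$ satisfies $w^\top R(x_0)w>0$, and hence $w\notin U^\perp$. Thus $\R^m=W\oplus U^\perp$. By \eqref{eq:claim} the two summands are orthogonal with respect to every form $R(u)$ with $u\in L_v$. The vector $v$ lies in $U^\perp$ and is annihilated by all these forms. Take as the columns of $P$ the vector $v$, a basis of $W$, and vectors completing $v$ to a basis of $U^\perp$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gaps}}

\begin{proof}
We maintain a face $F$ of $S$, of codimension $c$, and two pencils $H$ and $R$ on $\aff F$ such that
\[
F=\{x\in\aff F: H(x)\succeq0,\ R(x)\succeq0\},
\]
where $R$ has size at most $m-c$ and $H$ has size at most $\max\{c-1,0\}$. Initially $F=S$, the pencil $H$ is empty, and $R$ is the given pencil. At each stage we remove common kernels, so that $H$ and $R$ are positive definite on $\relint F$.

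If $F=\{x\in\aff F:H(x)\succeq0\}$, we stop. This does not happen at the start, because $S$ is not an affine space. Otherwise some point of $\aff F$ satisfies $H\succeq0$ and violates $R\succeq0$. The open segment joining it to a point of $\relint F$ contains a boundary point of $\{R\succeq0\}$ at which $H\succ0$.

Apply Lemma~\ref{lem:split} to $R$ with $\Omega=\{H\succ0\}$, obtaining a point $x_0$, a codimension $c'\geq1$, and pencils $H'$ and $R'$. Near $x_0$ the sets $F$ and $\{R\succeq0\}$ coincide. Hence the face $F'$ of $x_0$ in $F$ has codimension $c+c'$ in $S$, and
\[
F'=F\cap\aff F'=\{x\in\aff F':H(x)\oplus H'(x)\succeq0,\ R'(x)\succeq0\}.
\]
The size of $R'$ is at most $m-c-c'$, and that of $H\oplus H'$ is at most $c+c'-1$. We can therefore continue with $F'$. The dimension drops at each step, so the process stops. When it does, $1\leq c\leq m$ and $F$ is described by $H$ alone. This proves the first assertion.

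Now apply the first assertion repeatedly until an affine space is reached. The successive codimensions strictly decrease, which gives \eqref{eq:chain}.
\end{proof}

A face of a closed convex set that is an affine space is a translate of the lineality space, so it has the smallest dimension among the nonempty faces. Thus $d_0=\min I$, and $\sigma(I)\geq\kappa(I)$ as claimed in the introduction.

\section{General construction}\label{sec:general}

In \cite{RT} each prescribed dimension is produced by its own cylinder. Here each dimension gets a single row of one matrix, and a sign pattern forces all unwanted faces to be points.

\subsection{Construction}

Let $0=c_0<c_1<\dots<c_k=n$ be the prescribed codimensions. Our $n$ variables are $t_i\in\R$ and row vectors $z_i\in\R^{c_i-c_{i-1}-1}$, for $i=1,\dots,k$. Let $X\in\Sym^k$ be tridiagonal, with $X_{ii}=3t_i$ and $X_{i,i+1}=-t_i$. Let $Y$ be the $k$-by-$(n-k+1)$ matrix whose $i$th row is $(t_i,z_1,\dots,z_i,0,\dots,0)$. Define $S$ by
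\begin{equation}\label{eq:XY}
A=\begin{pmatrix}X&Y\\Y^\top&\Id\end{pmatrix}\succeq0,\qquad\text{equivalently}\qquad Z:=X-YY^\top\succeq0.
\end{equation}
This pencil has size $n+1$.

For any pencil of the form \eqref{eq:XY}, the kernel of $A$ consists of the vectors $(w,-Y^\top w)$ with $w\in\ker Z$. We mark the components of a direction by dots. A direction annihilates $(w,-Y^\top w)$ exactly when
\begin{equation}\label{eq:dir}
\dot Y^\top w=0,\qquad \dot Xw=\dot YY^\top w.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:worst}}

\begin{proof}
The diagonal of $Z$ gives $3t_i\geq t_i^2+\|z_1\|^2+\dots+\|z_i\|^2$, so $S$ is compact and $t\geq0$ on $S$. Fix a point of $S$. If $t_i=0$, the $i$th row of $A$ vanishes, so $z_1,\dots,z_i$ vanish, as does $t_{i-1}$ when $i>1$. Hence there is $j\in\{0,\dots,k\}$ such that the first $j$ rows of $A$ vanish and $t_{j+1},\dots,t_k>0$. Let $Z'$ be the principal submatrix of $Z$ indexed by $j+1,\dots,k$.

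Suppose first that $Z'$ is positive definite or empty. By Lemma~\ref{lem:RG}, the directions of the face are given by $\dot t_i=0$ and $\dot z_i=0$ for $i\leq j$, so its codimension is $c_j$. This case occurs for every $j$: take $z=0$ and $t_i=\epsilon$ for $i>j$. The corresponding block of $X$ dominates $\epsilon\,\Id$, while $YY^\top=O(\epsilon^2)$.

Suppose next that $Z'$ is singular. All its off-diagonal entries are negative, so by the Perron--Frobenius theorem its kernel contains a positive vector $(w_{j+1},\dots,w_k)$. Put $w_i=0$ for all other $i$. For a direction of the face, $\dot t_i=0$ when $i\leq j$, and the first equation in \eqref{eq:dir} gives
\[
\sum_i w_i\dot t_i=0,\qquad (w_i+\dots+w_k)\dot z_i=0\quad(i=1,\dots,k).
\]
Thus $\dot z=0$. Let $\beta_i=3w_i-w_{i+1}-\sum_lt_lw_l$. For $i\geq j+2$, row $i$ of the second equation in \eqref{eq:dir} and row $i$ of $Zw=0$ give, respectively,
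\[
\beta_i\dot t_i=w_{i-1}\dot t_{i-1}\qquad\text{and}\qquad\beta_it_i\geq w_{i-1}t_{i-1}>0.
\]
So $\dot t_{j+1},\dots,\dot t_k$ are positive multiples of $\dot t_{j+1}$, and $\sum_iw_i\dot t_i=0$ forces $\dot t=0$. The face is a point, and its codimension is $c_k$. Hence $S$ has the prescribed signature.

For the lower bound, let $S\subset\R^n$ have signature $\{0,n-1,n\}$, and let $A$ be a pencil of size $m$ describing it. We may assume that $A(\bar x)=\Id$ at an interior point. We use the standard fact that a facet splits off a linear inequality (cf.~\cite{BRS}). Namely, if $v\neq0$ lies in the kernel of $A$ along a facet, then $A(x)v=\ell(x)v$, where $\ell$ is the affine function that vanishes on the facet and equals one at $\bar x$. So $A$ is congruent to $\ell\oplus R$, with $R$ of size $m-1$.

Since $\ell$ divides $\det A$, there are finitely many facets. Their hyperplanes do not cover the boundary of $S$, for otherwise $S$ would be a polyhedron and its signature would contain $1$. Apply Lemma~\ref{lem:split} to $R$, taking for $\Omega$ the set $\{\ell>0\}$ with these hyperplanes removed. We obtain a proper face of $S$ that is not a facet and has codimension at most $m-1$. This face is a point, so $n\leq m-1$.
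\end{proof}

For example, if $\min I=0$, $\max I=n$, and $I$ has no element strictly between $0$ and $n/2$, then $\kappa(I)=n$, and therefore $\sigma(I)\in\{n,n+1\}$.

\section{Efficient realisations}\label{sec:efficient}

The proof of Theorem~\ref{thm:converse} has three ingredients. The first is a pencil on which a subspace of dimension $p$ imposes exactly $f(p)$ linear conditions, for a prescribed concave function $f$. The second writes the required codimensions as sums of values of such functions. The third is a system of linear maps that produces subspaces of just the dimensions at which these values are taken.

\subsection{A building block}

\begin{lemma}\label{lem:generic}
Let $(U_\omega)$ be a semialgebraic family of subspaces of a finite-dimensional space $B$, indexed by a set of dimension at most $d$. Suppose that $|\dim U_\omega-p|\geq d$ for all $\omega$. Then some linear map $B\to\R^p$ has rank $\min\{\dim U_\omega,p\}$ on every $U_\omega$.
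\end{lemma}

\begin{proof}
For fixed $\omega$, the maps that fail form a set of codimension at least $|\dim U_\omega-p|+1>d$. The union of these sets over $\omega$ is therefore a semialgebraic set of positive codimension.
\end{proof}

Let $f$ be an integer-valued function on a set of integers $0=p_0<\dots<p_s=K$, with $f(0)=0$. Its \emph{slopes} are $\lambda_i=(f(p_i)-f(p_{i-1}))/(p_i-p_{i-1})$, and we put $\lambda_{s+1}=0$. We call $f$ \emph{strongly concave} if $\lambda_i-\lambda_{i+1}\geq4K^2$ for $i=1,\dots,s$.

\begin{lemma}\label{lem:block}
Let $f$ be strongly concave. There is a linear space $\mathcal Y$ of matrices with $K$ rows and at most $\lambda_1+K^2$ columns that has the following property. For every $Y\in\mathcal Y$ and every subspace $U\subseteq\R^K$ of dimension $p_i$, the equations \eqref{eq:dir} for $w\in U$ define a subspace of codimension $f(p_i)$ in $\Sym^K\oplus\mathcal Y$. In particular, $\dim(\Sym^K\oplus\mathcal Y)=f(K)$.
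\end{lemma}

\begin{proof}
If $\dot Y^\top$ vanishes on $U$, the second equation in \eqref{eq:dir} says that $\dot X-\dot YY^\top-Y\dot Y^\top$ vanishes on $U$. This imposes $\binom{K+1}2-\binom{K-p_i+1}2$ conditions on $\dot X$. We therefore need the first equation to impose exactly
\[
h_i=f(p_i)-\binom{K+1}2+\binom{K-p_i+1}2
\]
conditions on $\dot Y\in\mathcal Y$.

The slopes $\theta_i=(h_i-h_{i-1})/(p_i-p_{i-1})$ lie in $[\lambda_i-K,\lambda_i-1]$. Put $\beta_{i-1}=\lceil\theta_i\rceil+K^2$ for $i=1,\dots,s$, and $\beta_s=0$. Then $\beta_i+K^2\leq\theta_i\leq\beta_{i-1}-K^2$. Define the integers
\[
\alpha_l=\beta_{l-1}-\beta_l,\qquad n_l=(h_l-\beta_lp_l)-(h_{l-1}-\beta_{l-1}p_{l-1}).
\]
They satisfy
\[
n_l-\alpha_lp_{l-1}=(\theta_l-\beta_l)(p_l-p_{l-1})\geq K^2,\qquad
\alpha_lp_l-n_l=(\beta_{l-1}-\theta_l)(p_l-p_{l-1})\geq K^2.
\]
The Grassmannians of $\R^K$ have dimension at most $K^2$. By Lemma~\ref{lem:generic} there is a linear map $\R^K\otimes\R^{\alpha_l}\to\R^{n_l}$ that has rank $\min\{\alpha_lp_i,n_l\}$ on $U\otimes\R^{\alpha_l}$, for every $i$ and every $U$ of dimension $p_i$. Let $\mathcal Y_l\subseteq\R^{K\times\alpha_l}$ be the range of its adjoint, and let $\mathcal Y$ consist of the matrices $(Y_1\ \cdots\ Y_s)$ with $Y_l\in\mathcal Y_l$. There are $\beta_0\leq\lambda_1+K^2$ columns. The number of conditions imposed by $\dot Y^\top U=0$ is
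\[
\sum_l\min\{\alpha_lp_i,n_l\}=\sum_{l\leq i}n_l+p_i\sum_{l>i}\alpha_l=(h_i-\beta_ip_i)+p_i\beta_i=h_i.\qedhere
\]
\end{proof}

Taking $p_i=i$, the lemma already shows that Theorem~\ref{thm:gaps} is nearly exact for many signatures. Suppose that the consecutive gaps $g_1,\dots,g_k$ of $I$ satisfy $g_1\geq4k^2$ and $g_{i+1}-g_i\geq4k^2$. Then \eqref{eq:XY}, with $X\in\Sym^k$ and $Y\in\mathcal Y$, realises $I$, and $g_k\leq\sigma(I)\leq g_k+k^2+k$.

\subsection{Decomposing the signature}

Let $N=|I|\geq2$ and $M=N^C$, and let $I$ be $M$-separated, with minimum $0$ and maximum $n$. Write $\kappa=\kappa(I)$, and note that $\kappa\geq M$. Below, $N^{O(1)}$ denotes a quantity bounded by a power of $N$ whose exponent is absolute and does not depend on $C$. We choose $C$ large at the end.

The set $E$ of codimensions contains a sequence from $0$ to $n$ with strictly decreasing gaps, the first of which is $\kappa$. If there are at most four gaps, then $\sigma(I)\leq n+1\leq5\kappa$ by Theorem~\ref{thm:worst}. Otherwise, merge consecutive gaps in groups of sizes $2,\dots,2,1$ or $3,2,\dots,2,1$, according to parity. We obtain elements $0=b_0<\dots<b_k=n$ of $E$, with $k\geq3$, whose gaps $c_j=b_j-b_{j-1}$ satisfy
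\begin{equation}\label{eq:gaps}
c_1\leq3\kappa,\qquad c_j-c_{j+1}\geq M\quad(j<k),\qquad c_{k-1}\geq2c_k\geq2M.
\end{equation}
For nonzero $e\in E$, let $j(e)$ be the index $j$ with $b_{j-1}<e\leq b_j$. Put
\[
a=4N^4,\qquad K=ka-a/4.
\]
A \emph{placement} is a nondecreasing map $r:E\to\Z$ that satisfies $r(b_j)=ja$ for all $j$ and takes no value strictly between $ka-a/2$ and $ka$. We write $\bar r=\min\{r,K\}$.

\begin{lemma}\label{lem:decomp}
If $C$ is large enough, there are placements $r_0,\dots,r_h$, with $h\leq N$, and strongly concave functions $f_\nu$ on $\bar r_\nu(E)$ such that
\begin{equation}\label{eq:decomp}
e=N-2+\sum_{\nu=0}^hf_\nu(\bar r_\nu(e))\qquad\text{for all }e\in E\setminus\{0\}.
\end{equation}
The sum of the first slopes of $f_0,\dots,f_h$ is at most $3\kappa/a+N^{O(1)}$.
\end{lemma}

\begin{proof}
Let $\psi(p)=p(2K-p)$. On any set of integers running from $0$ to $K$, the slopes of $\psi$ are strictly decreasing positive integers. Hence an integer-valued $f$ with $f(0)=0$ is strongly concave whenever
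\begin{equation}\label{eq:test}
|f-\chi-L\psi|\leq\delta\quad\text{and}\quad L\geq4K^2+4\delta
\end{equation}
for some concave nondecreasing $\chi$. Put $L_1=4K^2+4$, $\delta_0=N(L_1K^2+2)$ and $L_0=4K^2+4\delta_0$.

Let $r_0$ be the placement that sends the $i$th element of $E$ strictly between $b_{j-1}$ and $b_j$ to $(j-1)a+i$. Then $\bar r_0$ is injective. Define
\[
G(e)=e-L_0\psi(\bar r_0(e)),\qquad\phi(\min\{ja,K\})=G(b_j)\quad(j=0,\dots,k).
\]
We have $0\leq e-G(e)\leq N^{O(1)}$. Up to errors $N^{O(1)}$, the slopes of $\phi$ are $c_1/a,\dots,c_{k-1}/a$ and $4c_k/(3a)$. By separation and \eqref{eq:gaps}, for large $C$ the function $G$ is increasing, and $\phi$ is concave and increasing.

For $e\neq0$ write $G(e)=(1-\theta_e)G(b_{j(e)-1})+\theta_eG(b_{j(e)})$, with $\theta_e\in(0,1]$. Each $\tau\in[0,1)$ defines a placement that sends $e$ to $j(e)a$ if $\theta_e>\tau$, and to $(j(e)-1)a$ otherwise. Let $r_1,\dots,r_h$ be the distinct placements so obtained, and let $\mu_\nu$ be the measure of the set of $\tau$ that give $r_\nu$. Then
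\[
h\leq N,\qquad\sum_{\nu\geq1}\mu_\nu=1,\qquad G=\sum_{\nu\geq1}\mu_\nu\,\phi\circ\bar r_\nu .
\]
For $\nu\geq1$ put $f_\nu=L_1\psi+\lfloor\mu_\nu\phi\rfloor$. This function is strongly concave by \eqref{eq:test}, and its first slope is at most $\mu_\nu c_1/a+N^{O(1)}$.

Since $\bar r_0$ is injective, we can define $f_0$ by $f_0(0)=0$ and \eqref{eq:decomp}. Then
\[
|f_0-L_0\psi|\leq N-2+h(L_1K^2+1)\leq\delta_0 .
\]
So $f_0$ is strongly concave by \eqref{eq:test}, and its first slope is $N^{O(1)}$.
\end{proof}

\subsection{Subspaces of prescribed dimensions}

We attach a small Euclidean space $V_e$ to each nonzero $e\in E$:
\[
V_e=\R\quad(e\leq b_2),\qquad V_e=\R^{\lfloor j(e)/3\rfloor}\quad(b_2<e<n),\qquad V_n=\R^k.
\]
Put
\[
V^0=\bigoplus_{0<e\leq b_2}V_e,\qquad V^1=\bigoplus_{b_2<e<n}V_e,\qquad V^2=V^0\oplus V_n,
\]
so that $\dim V^1+\dim V^2\leq N^2$. A pair of subspaces $W^1\subseteq V^1$, $W^2\subseteq V^2$ is \emph{admissible} if one of the following holds:
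\begin{itemize}
\item $W^1=0$;
\item $W^1$ projects injectively to some summand $V_e$ of $V^1$, and $W^2\cap V^0=0$.
\end{itemize}

\begin{lemma}\label{lem:ranks}
Each admissible pair can be given a label $\ell\in E$, independent of any placement, such that the following hold.
\begin{enumerate}
\item[(i)] Only $(0,0)$ has label $0$. A pair with one member equal to $V_e$ and the other zero has label $e$.
\item[(ii)] For every placement $r$ there are lists $\mathcal P^i$ of linear maps $V^i\to\R^K$ $(i=1,2)$, with at most $8a+N^2$ members in total, such that for every admissible pair the subspace
\[
\Psi(W^1,W^2)=\sum_{i=1}^2\sum_{P\in\mathcal P^i}PW^i
\]
has dimension $\bar r(\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given integer weights $0\leq\rho_1\leq\dots\leq\rho_d\leq2a$ and $w\in\R^d$, let $T(w)$ be the $2a$-by-$(2a+d)$ matrix whose $(i,i+l)$ entry is $w_l$ for $i\leq\rho_l$, all other entries being zero. If $w_l$ is the last nonzero coordinate of $w$, then the first $\rho_l$ rows of $T(w)$ end in different columns and the other rows vanish. So the columns of $T(w)$ span the initial coordinate subspace $\R^{\rho_l}\subseteq\R^{2a}$.

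Define such matrices $T^1$ on $V^1$ and $T^2$ on $V^2$, ordering the coordinates by weight. In $V^1$ the coordinates of $V_e$ have weight $(j(e)\bmod3)\,a$. In $V^2$ the coordinate of $V_e\subseteq V^0$ has weight $r(e)$, and the coordinates of $V_n$ have weight $2a$. Let $\pi:V^2\to V_n$ be the projection, and put
\[
B=(V^1\otimes\R^{3a})\oplus\R^{2a}\oplus\R^{2a}\oplus(V_n\otimes\R^a).
\]
We first define lists of maps into $B$, writing $\mathbf e_\alpha$ for standard basis vectors. The first list consists of the maps $w\mapsto w\otimes\mathbf e_\alpha$ into the first summand and the columns of $T^1(w)$ in the second. The second list consists of the columns of $T^2(w)$ in the third summand and the maps $w\mapsto\pi w\otimes\mathbf e_\alpha$ into the fourth. There are at most $8a+N^2$ maps, and the images of $W^1$ and $W^2$ span
\[
\Sigma=(W^1\otimes\R^{3a})\oplus\R^{\rho}\oplus\R^{\rho'}\oplus(\pi W^2\otimes\R^a).
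\]
Here $\rho$ and $\rho'$ are the largest weights of coordinates that do not vanish on $W^1$ and $W^2$ respectively, or zero if there are none.

Next we impose relations that lower the dimension only when $W^1$ is exactly one of the $V_e$. Identify $\xi\in\R^a$ with a polynomial in $z$ of degree less than $a$. For $b_2<e<n$, let $J_e(\xi)\in V_e\otimes\R^{3a}$ be the matrix with rows
\[
(z^i\xi,\ e\,z^i\xi,\ 0)\in\R^{a+k}\oplus\R^{a+k}\oplus\R^{a-2k},\qquad0\leq i<\dim V_e .
\]
These rows are independent when $\xi\neq0$, and row spaces belonging to different values of $e$ meet only in zero. Choose linear maps $\Pi_e:\R^a\to\R^{2a}$ with kernels of dimension $j(e)a-r(e)\in[0,a]$, and let
\[
\mathcal J=\Big\{\Big(\sum_eJ_e(\xi_e),\ 0,\ \sum_e\Pi_e\xi_e,\ 0\Big):\xi_e\in\R^a\Big\}\subseteq B.
\]

Suppose that the pair is admissible and $\Sigma$ contains a nonzero element of $\mathcal J$. Then $W^1\neq0$, so $W^1$ projects injectively to some $V_e$. The columns of $\sum_{e'}J_{e'}(\xi_{e'})$ lie in $W^1$, so their $V_{e'}$-components are fixed linear functions of their $V_e$-components. Thus the row space of $J_{e'}(\xi_{e'})$ lies in that of $J_e(\xi_e)$, and $\xi_{e'}=0$ for $e'\neq e$. Then $\xi_e\neq0$, the columns of $J_e(\xi_e)$ span $V_e$, and so $W^1=V_e$.

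We can now compute the dimension of the image of $\Sigma$ in $B/\mathcal J$.
\begin{itemize}
\item If $W^1=0$ and $W^2\subseteq V^0$, it is $r(\ell)$, where $\ell$ is the largest $e$ whose coordinate does not vanish on $W^2$, and $\ell=0$ if $W^2=0$.
\item If $W^1=V_e$ and $W^2=0$, then $\dim\Sigma=j(e)a$ and $\Sigma\cap\mathcal J\cong\ker\Pi_e$. The dimension is $r(e)$, and we put $\ell=e$.
\item In all other cases $\rho\in\{0,a,2a\}$ and $\rho'\in\{0,2a\}$ do not depend on $r$. If $W^1$ is one of the $V_e$, then $\rho'=2a$ and $\dim(\Sigma\cap\mathcal J)=a$. Otherwise $\Sigma\cap\mathcal J=0$. So the dimension is $ja$ for a positive integer $j$ independent of $r$, and we put $\ell=b_{\min\{j,k\}}$.
\end{itemize}
The pair $(0,V_n)$ has $j=k+2$ and label $n$, so (i) holds. All the dimensions above differ from $K$ by at least $a/4=N^4$, and the admissible pairs form a semialgebraic set of dimension at most $N^4$. Composing our maps with a map $B/\mathcal J\to\R^K$ from Lemma~\ref{lem:generic} gives (ii).
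\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

\begin{proof}
The lower bound was proved in Section~\ref{sec:lower}, and the case $|I|=1$ is trivial. We keep the notation above.

For $\nu=0,\dots,h$, Lemma~\ref{lem:block} applied to $f_\nu$ gives a pencil $A_\nu$ of the form \eqref{eq:XY} in variables $(X_\nu,Y_\nu)\in\Sym^K\oplus\mathcal Y_\nu$, with $Z_\nu=X_\nu-Y_\nu Y_\nu^\top$. Lemma~\ref{lem:ranks} applied to $r_\nu$ gives lists $\mathcal P^i_\nu$ and subspaces $\Psi_\nu$. We add a variable $u\in\R^{N-2}$, with coordinates $u_e$ for $e\in E\setminus\{0,n\}$. By \eqref{eq:decomp} with $e=n$, there are $n$ variables in total.

\emph{The pencil.} For $Q=(Q_0,\dots,Q_h)$ and $i=1,2$, define an operator on $V^i$ by
\[
\Phi^i(Q)=\sum_\nu\sum_{P\in\mathcal P^i_\nu}P^\top Q_\nu P.
\]
Let $Q^*=(\epsilon\,\Id,\dots,\epsilon\,\Id)$, with $\epsilon>0$ so small that $\Phi^2(Q^*)\preceq\frac1{10}\Id$. Let $\Lambda^i(u)$ be the operator on $V^i$ that acts on $V_e$ as the scalar $\gamma(\frac45-u_e)$ for $e\neq n$, and on $V_n$ as the identity. The constant $\gamma$ is chosen below. We define $S$ by the two inequalities
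\begin{equation}\label{eq:big}
\begin{pmatrix}
\Lambda^i(u)+\Phi^i(Q^*)&u^\top\otimes\Id&\widehat P_i^\top\\
u\otimes\Id&\Id&0\\
\widehat P_i&0&\widehat A_i
\end{pmatrix}\succeq0,\qquad i=1,2.
\end{equation}
Here $\widehat A_i$ is block diagonal, with one copy of $A_\nu$ for each $\nu$ and each $P\in\mathcal P^i_\nu$, and the corresponding block of $\widehat P_iw$ is $(Pw,0)$. By Lemmas~\ref{lem:block}--\ref{lem:ranks}, the total size is at most
\[
(8a+N^2)\frac{3\kappa}a+N^{O(1)}\leq\frac{99}4\kappa+N^{O(1)}.
\]
Since $\kappa\geq N^C$, this is at most $25\kappa$ when $C$ is large.

On $S$ we have $Z_\nu\succ0$. Indeed, $A_\nu\succeq0$, and \eqref{eq:big} forces every $(Pw,0)$ to be orthogonal to $\ker A_\nu$, so every $Pw$ is orthogonal to $\ker Z_\nu$. These vectors span $\R^K$, because $\Psi_\nu(0,V_n)=\R^K$. Put $Q_\nu=Z_\nu^{-1}$, so that
\begin{equation}\label{eq:inv}
A_\nu^{-1}(Pw,0)=(Q_\nu Pw,\,-Y_\nu^\top Q_\nu Pw).
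\end{equation}
Taking Schur complements, we see that $S$ is described by $Z_\nu\succ0$ for all $\nu$, together with
\[
\Delta^i:=\Lambda^i(u)-\|u\|^2\Id+\Phi^i(Q^*)-\Phi^i(Q)\succeq0,\qquad i=1,2.
\]
At a point of $S$, let $W^i=\ker\Delta^i$.

\emph{The pair $(W^1,W^2)$ is admissible.} The restriction of $\Delta^2\succeq0$ to $V_n$ shows that $\|u\|^2\leq\frac{11}{10}$, and that the form $\Phi^2(Q)$ is at most $\frac{11}{10}\Id$ on $V_n$. As $\Psi_\nu(0,V_n)=\R^K$, this bounds every $Q_\nu$. Hence $\Phi^i(Q)\preceq\eta\,\Id$ on $S$ for some $\eta>0$ that does not depend on $\gamma$. Take $\gamma=20(\eta+2)$.

If $u_e\leq\frac34$, then $\gamma(\frac45-u_e)-\|u\|^2>\eta$. So $\Delta^i$ is positive definite on the sum of those $V_e\subseteq V^i$, $e\neq n$, for which $u_e\leq\frac34$. At most one coordinate of $u$ exceeds $\frac34$, since $2(\frac34)^2>\frac{11}{10}$. If $W^1\neq0$, such a coordinate $u_e$ exists and $V_e\subseteq V^1$. Then $W^1$ meets the sum of the other summands of $V^1$ only in zero, and $W^2\cap V^0=0$. This is admissibility.

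\emph{Every codimension lies in $E$.} Let $\ell$ be the label of $(W^1,W^2)$. If $\ell=0$, the point is interior. Suppose that $\ell\neq0$. The kernel of \eqref{eq:big} consists of the vectors
\[
(w,\ -u\otimes w,\ -\widehat A_i^{-1}\widehat P_iw),\qquad w\in W^i .
\]
Apply Lemma~\ref{lem:RG}. The second block row gives $\dot u=0$, which is $N-2$ conditions, and the first block row then gives nothing further. By \eqref{eq:inv}, the third block row says exactly that $(\dot X_\nu,\dot Y_\nu)$ satisfies \eqref{eq:dir} on the subspace $Q_\nu\Psi_\nu(W^1,W^2)$, for each $\nu$. This subspace has dimension $\bar r_\nu(\ell)$. By Lemma~\ref{lem:block} and \eqref{eq:decomp}, the codimension of the face is
\[
N-2+\sum_\nu f_\nu(\bar r_\nu(\ell))=\ell .
\]

\emph{Every element of $E$ occurs.} Take $Y_\nu=0$ and $X_\nu=\epsilon^{-1}\Id$, so that $Q=Q^*$ and $\Delta^i=\Lambda^i(u)-\|u\|^2\Id$. The choice $u=0$ gives label $0$. For $e\in E\setminus\{0,n\}$, let $u_e\in(0,\frac45)$ solve $\gamma(\frac45-u_e)=u_e^2$, and let the other coordinates vanish. This point is feasible, one kernel is $V_e$ and the other is zero, so its label is $e$. Finally, if $u$ is the negative of a standard basis vector, the point is feasible with kernels $(0,V_n)$, and its label is $n$.
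\end{proof}

\section{Spectrahedral shadows}\label{sec:shadows}

To prove Theorem~\ref{thm:shadow} we construct a convex function $f(u,y)$ that is strictly convex except over finitely many values of $u$. Each of these values encodes three digits of a prescribed dimension.

\subsection{Construction}

By Theorem~\ref{thm:worst} we may assume that $n$ is large. Put $s=\lceil n^{1/3}\rceil$, $q=3(s+1)$ and $n'=n-q-1$. The variables are $t\in\R$, $y\in\R^{n'}$ and $u=(u^1,u^2,u^3)\in\R^q$, where each $u^\nu$ has coordinates indexed by $0,\dots,s$.

Divide the coordinates of $y$ into groups $y_{\nu l}$, for $\nu=1,2,3$ and $l=1,\dots,s$. The group $y_{\nu l}$ holds up to $s^{\nu-1}$ coordinates, and we fill the groups in lexicographic order, so the last ones may be short or empty. Choosing $i_3,i_2,i_1\in\{0,\dots,s\}$ greedily, in that order, expresses any $d\in\{0,\dots,n'\}$ as the total size of the groups $y_{\nu l}$ with $l\leq i_\nu$. For each $d\in I$ with $d\leq n'$, fix such a triple and put $u(d)=(\mathbf e_{i_1},\mathbf e_{i_2},\mathbf e_{i_3})$. Let $\mathcal U$ be the set of these points.

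\begin{lemma}\label{lem:dc}
The set $\mathcal U$ is the solution set of $q+4$ equations $g_i(u)=h_i(u)$, where $g_i$ and $h_i$ are finite convex functions whose epigraphs are spectrahedra of total size $O(s)$.
\end{lemma}

\begin{proof}
The $q+3$ equations $(u_i^\nu)^2=u^\nu_i$ and $\sum_iu_i^\nu=1$ say that $u$ is a triple of standard basis vectors. Let $B_l$ be the matrix whose $(i,j)$ entry is $0$ if $(\mathbf e_i,\mathbf e_j,\mathbf e_l)\in\mathcal U$, and $1$ otherwise. Put
\[
\lambda(u)=\lambda_{\max}\begin{pmatrix}\gamma\Diag(u^1)&\sum_lu^3_lB_l\\ \sum_lu^3_lB_l^\top&\gamma\Diag(u^2)\end{pmatrix}-\gamma .
\]
At $u=(\mathbf e_i,\mathbf e_j,\mathbf e_l)$ exactly two diagonal entries equal $\gamma$, and $\lambda(u)$ tends to $(B_l)_{ij}$ as $\gamma\to\infty$. For a fixed large $\gamma$ we can therefore take $\max\{\lambda(u),\frac12\}=\frac12$ as the last equation.
\end{proof}

Define
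\[
\Gamma(g,h,\rho)=\lambda_{\max}\begin{pmatrix}g+\rho-2&2-\rho\\2-\rho&h+\rho-2\end{pmatrix}
=\frac{g+h}2+\rho-2+\sqrt{\frac{(g-h)^2}4+(2-\rho)^2}.
\]
The first expression shows that $\Gamma$ is convex and nondecreasing in each argument. The second shows that, for $\rho<2$, it is constant in $\rho$ if $g=h$, and strictly increasing in $\rho$ otherwise. Consider the convex function
\[
f(u,y)=\|u\|^2+\sum_i\Gamma\big(g_i(u),h_i(u),\|y\|^2\big)+\sum_{\nu,l}\max\Big\{0,\ \|y_{\nu l}\|^2-\sum_{i\geq l}u^\nu_i\Big\}.
\]

The dimensions $d>n'$ are treated separately. By Theorem~\ref{thm:worst} there is a full-dimensional spectrahedron $P\subseteq\R^q$, of size at most $q+1$, whose faces have exactly the codimensions $n-d$ with $d\in I$ and $d>n'$. After a translation and a dilation, $\mathcal U$ lies in the interior of $P$. For a small $\epsilon>0$, let
\[
S=\{(t,u,y)\,:\,t\geq f(u,y),\ \ u\in P,\ \ \epsilon(t^2+\|u\|^2)+\|y\|^2\leq1\}.
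\]

\subsection{Proof of Theorem~\ref{thm:shadow}}

\begin{proof}
The set $S$ is compact, and its points on the boundary of the ellipsoid are extreme. Consider a point of $S$ in the interior of the ellipsoid, so that $\|y\|<1$. If $t>f(u,y)$, its face has the same codimension as the face of $u$ in $P$.

If $t=f(u,y)$, then along any segment in $S$ centred at this point we have $t=f$, and every convex summand of $f$ is affine. The summand $\|u\|^2$ forces $u$ to be constant. If $u\notin\mathcal U$, one of the summands involving $\Gamma$ is strictly convex in $y$, so the point is extreme. If $u=u(d)$, then on the open unit ball
\[
f(u,y)=\text{constant}+\sum_\nu\sum_{l>i_\nu}\|y_{\nu l}\|^2,
\]
so the face has dimension $d$.

Thus all faces have dimensions in $I$. Each element of $I$ is attained at a point with $y=0$, provided that this point is interior to the ellipsoid. Only finitely many points are needed, so this holds for small $\epsilon$.

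To bound the size, arrange $y$ in a matrix $Y$ with $\lceil\sqrt n\rceil$ columns, padding each group with zeros so that it occupies whole rows. There are at most $\sqrt n+3s$ rows. As in the standard lift of the ball \cite{Thomas,LiShu}, introduce a symmetric matrix $X\succeq YY^\top$, at a cost of $2\sqrt n+O(s)$. In the constraints of $S$, replace $\|y\|^2$ by the trace of $X$, and each $\|y_{\nu l}\|^2$ by the sum of the corresponding diagonal entries of $X$. By monotonicity the projection is still $S$. Using epigraph variables and Lemma~\ref{lem:dc}, the remaining constraints have total size $O(s)$.

For the lower bounds, a spectrahedron of size $m$ has dimension at most $m(m+1)/2$ modulo its lineality space. A compact image of dimension $n$ therefore requires $m\geq\sqrt{2n}-1$. Finally, \cite[Theorem~1.2]{LiShu} states that a convex body whose extreme points form a semialgebraic set of dimension $d$ is not a spectrahedral shadow of size less than $2\sqrt d$. For the signature $\{0,n\}$ every boundary point is extreme, so $d=n-1$.
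\end{proof}

\section{Conclusions and open problems}\label{sec:conclusions}

The signature of a spectrahedron is unrestricted, but the signature of a small spectrahedron must contain a sequence with small and strictly increasing gaps. For separated signatures this is the only obstruction, up to a constant factor. It disappears under projection: for compact spectrahedral shadows, the optimal sizes of any two signatures of dimension $n$ differ by a factor of at most $\sqrt2+o(1)$. We have not determined $\sigma(I)$ up to a constant factor for every signature, and the first two questions below concern this.

\begin{enumerate}
\item Can the separation hypothesis be removed from Theorem~\ref{thm:converse}? The main difficulty lies in Lemma~\ref{lem:block}, which needs a constant rank over entire Grassmannians. We do not know whether $\sigma(I)/\kappa(I)$ is bounded.

\item What is the order of $\sigma(I)$ for a uniformly random subset $I$ of $\{0,\dots,n\}$?

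\item Is every signature with minimum $0$ realised by a \emph{compact} spectrahedron of size $O(\sigma(I))$? The sets constructed in Section~\ref{sec:efficient} are unbounded.

\item Which features of a signature determine the constant, between $\sqrt2$ and $2$, in the optimal size of a spectrahedral shadow?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Barvinok} A.~I. Barvinok. Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete Comput. Geom.}, 13:189--202, 1995.

\bibitem{BRS} A.~Bhardwaj, P.~Rostalski and R.~Sanyal. Deciding polyhedrality of spectrahedra. \emph{SIAM J. Optim.}, 25(3):1873--1884, 2015.

\bibitem{GH} P.~Griffiths and J.~Harris. Algebraic geometry and local differential geometry. \emph{Ann. Sci. \'Ecole Norm. Sup. (4)}, 12:355--452, 1979.

\bibitem{Kummer} M.~Kummer. Two results on the size of spectrahedral descriptions. \emph{SIAM J. Optim.}, 26(1):589--601, 2016.

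\bibitem{LiShu} G.~Li and K.~Shu. Bounds on the semidefinite programming complexity of the Euclidean ball. arXiv:2609.21089, 2026.

\bibitem{MaSun} J.~Ma and D.~Sun. Solution set dimensions in convex optimization and primal--polar facial signatures. arXiv:2610.16901, 2026.

\bibitem{Pataki} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.}, 23(2):339--358, 1998.

\bibitem{RG} M.~Ramana and A.~J. Goldman. Some geometric results in semidefinite programming. \emph{J. Global Optim.}, 7:33--50, 1995.

\bibitem{RSY} V.~Roshchina, T.~Sang and D.~Yost. Compact convex sets with prescribed facial dimensions. arXiv:1610.02737, 2016.

\bibitem{RT} V.~Roshchina and L.~Tun\c{c}el. Everything is possible: constructing spectrahedra with prescribed facial dimensions. \emph{SIAM J. Optim.}, 35(1):400--418, 2025.

\bibitem{Saunderson} J.~Saunderson. Limitations on the expressive power of convex cones without long chains of faces. \emph{SIAM J. Optim.}, 30(1):1033--1047, 2020.

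\bibitem{Thomas} R.~R. Thomas. Spectrahedral lifts of convex sets. In \emph{Proceedings of the International Congress of Mathematicians, Rio de Janeiro 2018}, pages 3819--3842. World Scientific, 2018.

\end{thebibliography}

\end{document}
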